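\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,enumerate,geometry,natbib}
\setcitestyle{authoryear,round}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bG}{\hat{\bm{\beta}}_G}
\newcommand{\bI}{\hat{\bm{\beta}}_I}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\overset{d}{\to}}

\title{\textbf{What the working correlation estimates in the marginal promotion time cure model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized estimating equations (GEE) for clustered survival data with a cure fraction are meant to gain efficiency through a working correlation estimated from Pearson residuals. We ask what this estimate converges to in the procedure of Xiao, Peng, Bandyopadhyay and Niu for the semiparametric marginal promotion time cure model. For clusters of fixed size, with bounded covariates, untied failure times and sufficient follow-up, we show that it is asymptotically a correlation of the reciprocal ranks of the earliest failures. It tends to zero if and only if the pairs of failure times that enter it are asymptotically independent at time zero. This holds for every shared frailty with finite mean and in the Gaussian design of the original simulation study, and the GEE estimator is then asymptotically equivalent to the estimator that ignores clustering. Under a positive stable frailty the working correlation has a random limit with a continuous law, and the limit law of the GEE estimator is a normal mixture. In general, provided that early failures can occur singly, no coefficient of a consistent GEE solution is both asymptotically normal and more efficient than under working independence. We also find the limits for a family of reweighted residuals, in which the Poisson Pearson residual is the critical case.
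\end{abstract}

\section{Introduction}\label{sec:1}

Failure times often come in clusters, and some units never fail. In a study of tooth loss, for example, the teeth of one patient share many risk factors, and most of them are never lost. Marginal cure models describe the effect of covariates on a single unit and leave the dependence unspecified. They can be fitted as if all units were independent, and the usual way to improve on this fit is to add a working correlation matrix, as in the generalized estimating equations (GEE) of \citet{LZ}.

For the marginal Cox model, \citet{CP} and \citet{GL} constructed weights from the covariances of counting process martingales. A second line of work treats the failure indicator as a Poisson count, so that the moment estimators of ordinary GEE can be used. \citet{SN} did this with a parametric baseline, and \citet{NP13,NP14} developed GEE methods for mixture cure models. Recently \citet{X} treated the semiparametric promotion time cure (PTC) model. They take as response the failure indicator divided by the baseline distribution function, and they estimate a dispersion $\phi$ and a correlation $\rho$ from its Pearson residuals. Their proof of asymptotic normality assumes that both estimates are root-$K$ consistent, where $K$ is the number of clusters. Their simulations with $K=284$ show substantial gains over working independence.

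This response has infinite mean, because a unit can fail arbitrarily early. It therefore has no correlation to be estimated, and it is natural to ask what $\hat\rho$ converges to and whether the gains persist in large samples. There are several earlier warnings. The closest is that of \citet{SNJ}, who reported that GEE dependence estimates are problematic in the parametric Poisson formulation and that the problem can reach the regression estimates. \citet{Cr} showed that the parameter of a misspecified working structure may be ill defined, and \citet{To} gave an example with binary data in which its estimate collapses to zero under separation. In extreme value theory, sample correlations of heavy-tailed variables are known to have zero or random limits in various regularly varying models \citep{DR85,DR96,HL}. Those results concern the observations themselves, whereas estimating the baseline replaces the largest residuals by functions of their ranks. To our knowledge, neither the limit of $\hat\rho$ nor its effect on the regression estimator has been determined.

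In this paper we determine both, for clusters of fixed size under conditions (C1)--(C3) below. We give a necessary and sufficient condition for $\hat\rho$ to tend to zero, with no model for the dependence. Under this condition, which covers the simulation design of \citet{X}, the asymptotic gain from the GEE is zero. We identify the random limit of $\hat\rho$ under regular variation, and we give examples in which the GEE estimator is not asymptotically normal. If early failures can occur singly, we prove that asymptotic normality excludes any gain. We also multiply the residual by a power $\gamma$ of the baseline and show that the behaviour changes at $\gamma=1/2$.

The paper is organized as follows. Section~\ref{sec:2} describes the model and the procedure and states the general results. Section~\ref{sec:3} gives rates and limits for Gaussian and frailty models and computes the loss of efficiency in a simple design. Section~\ref{sec:4} contains a discussion. The proofs are in the appendices.

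\section{Marginal PTC model and limits of the GEE method}\label{sec:2}

\subsection{Marginal PTC model}

There are $K$ clusters of fixed size $n\ge2$, and $N=nK$. Unit $j$ of cluster $i$ has failure time $\tilde T_{ij}$, equal to $\infty$ if the unit is cured, censoring time $C_{ij}$, and covariate vector $\bm X_{ij}\in\mathbb R^{p+1}$ with first entry 1. We observe $\bm X_{ij}$, $T_{ij}=\tilde T_{ij}\wedge C_{ij}$ and $\delta_{ij}=I(\tilde T_{ij}\le C_{ij})$. The index $i$ is dropped for a generic cluster, whose design matrix $\bm X$ has rows $\bm X_j^T$. Let $\mu_j(\bb)=\exp(\bb^T\bm X_j)$, let $\bb^*$ be the true value, and write $\mu_j=\mu_j(\bb^*)$ and $m=\sum_jE\mu_j$. The model is
\begin{equation}\label{model}
P(\tilde T_j>t\mid\bm X)=\exp\{-\mu_jF(t)\},
\end{equation}
with an unknown distribution function $F$. We assume the following throughout.
\begin{enumerate}[({C}1)]
\item The clusters are independent and identically distributed, the covariates are bounded, and $\sum_jE(\bm X_j\bm X_j^T)$ is positive definite.
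\item $F$ is continuous, $F(0)=0<F(t)$ for $t>0$, and $F(\tau)=1$ for a finite $\tau$. Also $P(\tilde T_j=\tilde T_k<\infty)=0$ for $j\ne k$.
\item The censoring times are positive and finite. Given $\bm X$, the vector $(C_j)$ is independent of the vector $(\tilde T_j)$, and $P(\min_jC_j>\tau\mid\bm X)$ is bounded away from zero.
\end{enumerate}

Put $V_j=F(\tilde T_j)$ for an uncured unit and $V_j=\infty$ for a cured one. Given $\bm X$, the variable $V_j$ has density $\mu_je^{-\mu_jv}$ on $(0,1)$. Integrals over time are taken on $[0,\tau]$ unless limits are shown.

\subsection{The GEE method}

Let $Y_{ij}(t)=I(T_{ij}\ge t)$ and $N_{ij}(t)=\delta_{ij}I(T_{ij}\le t)$, and put $\hat R_{\bb}=K^{-1}\sum_{i,j}\mu_{ij}(\bb)Y_{ij}$ and $\hat H=K^{-1}\sum_{i,j}N_{ij}$. Following \citet{PEV}, \citet{X} estimate the baseline by
\begin{equation}\label{Fhat}
\hat F_{\bb}(t)=\int_0^t\frac{d\hat H}{\hat R_{\bb}-\hat\lambda_{\bb}},
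\end{equation}
where $\hat\lambda_{\bb}$ is the unique number for which the jumps are positive and add up to one.

Let $\bm Q(\rho)$ be the exchangeable or the AR(1) correlation matrix. Scalar factors do not affect the roots of the GEE, so we replace $\bm Q^{-1}(\rho)$ by $\bm D(\rho)=\{1+(n-1)\rho\}\bm I-\rho\bm1\bm1^T$ in the first case and by $\bm D(\rho)=(1-\rho^2)\bm Q^{-1}(\rho)$ in the second. Both are polynomials in $\rho$ with $\bm D(0)=\bm I$. Let $\bm B_i=\operatorname{diag}\{\mu_{ij}(\bb)\}$, and let $\bm w_{ij}(\bb,\rho)$ be the $j$th column of $\bm X_i^T\bm B_i^{1/2}\bm D(\rho)\bm B_i^{-1/2}$. The estimating function is
\begin{equation}\label{U}
U(\bb,\rho)=\frac1K\sum_{i,j}\bm w_{ij}(\bb,\rho)\{\delta_{ij}-\mu_{ij}(\bb)\hat F_{\bb}(T_{ij})\}.
\end{equation}

Let $\kappa_{ij}=\delta_{ij}/\hat F_{\bb}(T_{ij})$, with $\kappa_{ij}=0$ for a censored unit. For $0\le\gamma\le1$, with $0^0=1$, define the residual
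\begin{equation}\label{res}
e_{ij}=\hat F_{\bb}(T_{ij})^{\gamma}\,\frac{\kappa_{ij}-\mu_{ij}(\bb)}{\mu_{ij}(\bb)^{1/2}}.
\end{equation}
The residual of \citet{X} is the case $\gamma=0$. The case $\gamma=1/2$ is the Pearson residual of a Poisson regression of $\delta_{ij}$ with offset $\log\hat F_{\bb}(T_{ij})$. The case $\gamma=1$ is the martingale residual divided by $\mu_{ij}(\bb)^{1/2}$.

Let $\cP$ be the set of all pairs $\{j,k\}$ for the exchangeable structure, and of the pairs $\{j,j+1\}$ for AR(1). For an array $x=(x_{ij})$ put
\[
\|x\|^2=\sum_{i,j}x_{ij}^2,\qquad q(x)=\frac n{|\cP|}\sum_i\sum_{\{j,k\}\in\cP}x_{ij}x_{ik}.
\]
The moment estimators are
\[
\hat\phi(\bb)=\frac{\|e\|^2}{N-p-1},\qquad \hat\rho(\bb)=d_K\frac{q(e)}{\|e\|^2},
\]
where $d_K\to1$ is a nonrandom correction for degrees of freedom. The GEE estimator $\bG$ solves $U\{\bb,\hat\rho(\bb)\}=0$, which is the equation satisfied when the algorithm of \citet{X} converges. The working independence estimator $\bI$ solves $U(\bb,0)=0$. A \emph{consistent solution} is a sequence that converges in probability to $\bb^*$ and solves its equation with probability tending to one.

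\subsection{The limit of \protect\boldmath$\hat\rho$}

Let $G_{jk}=(\mu_jV_j\,\mu_kV_k)^{1/2}$, and define
\[
\chi(v)=\frac1{|\cP|v}\sum_{\{j,k\}\in\cP}P(V_j\vee V_k\le v),\qquad
g(v)=\frac1{|\cP|v}\sum_{\{j,k\}\in\cP}P(G_{jk}\le v).
\]
We say that \emph{early independence} holds if $\chi(v)\to0$ as $v\downarrow0$. This is asymptotic independence in the lower tail. It does not restrict the dependence between failures after any fixed positive time.

Some statements need one of the following further conditions. Let $\cM\subset(0,\infty)^n$ be a compact cube containing the range of $\bm\mu=(\mu_j)$, and let $P_{\bm\mu}$ be the law of $\bm\mu$.
\begin{itemize}
\item[(S)] Early failures can occur singly: $\limsup_{v\downarrow0}v^{-1}P(V_j\le v\text{ for exactly one }j)>0$.
\item[(R)] The measures $KP\{(KV_1,\ldots,KV_n,\bm\mu)\in\cdot\}$ converge vaguely on $([0,\infty]^n\setminus\{(\infty,\ldots,\infty)\})\times\cM$ to a measure $\nu$, and $\nu\{v_j=v_k<\infty\}=0$ for $j\neq k$.
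\item[(R$^+$)] Condition (R) holds, and $\nu\ge c\,d\bm v\,dP_{\bm\mu}$ on $[1,2]^n\times\cM$ for some $c>0$.
\end{itemize}
Condition (R) is multivariate regular variation at time zero, without ties in the limit. Condition (S) is much weaker. It holds under (R), it holds if all pairs are asymptotically independent at zero, and for $n=2$ it holds whenever $P(\mu_1\ne\mu_2)>0$.

Let $r_{ij}$ be the rank of an observed failure among all observed failures in the sample, the earliest having rank 1. Put
\begin{equation}\label{a}
a_{ij}=r_{ij}^{\gamma-1}\mu_{ij}^{-1/2}\quad\text{if }\delta_{ij}=1,\qquad a_{ij}=0\quad\text{otherwise}.
\end{equation}
Under (R), let $\Pi=\{(\bm v_i,\bm\mu_i)\}$ be a Poisson process with intensity $\nu$. Rank all its finite coordinates $v_{ij}$ together, and define the infinite array $a^\Pi$ as in \eqref{a}, with zeros for the infinite coordinates. Put $\rho_\infty=q(a^\Pi)/\|a^\Pi\|^2$.

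\begin{theorem}\label{thm:1}
Assume (C1)--(C3) and $0\le\gamma<1/2$. Let $\hat\phi$ and $\hat\rho$ be evaluated at any consistent estimator of $\bb^*$.
\begin{enumerate}[(a)]
\item With probability tending to one, $\hat\phi/K^{1-2\gamma}$ lies between two positive constants. Moreover, $\hat\rho=q(a)/\|a\|^2+o_p(1)$.
\item $\hat\rho\pto0$ if and only if early independence holds.
\item Under (S), $\hat\rho$ does not converge in probability to any nonzero constant.
\item Under (R), $\hat\rho\dto\rho_\infty$. If in addition early independence fails, then $\rho_\infty>0$ almost surely and $P(\rho_\infty<\epsilon)>0$ for every $\epsilon>0$.
\item Under (R$^+$), the law of $\rho_\infty$ has no atoms.
\end{enumerate}
\end{theorem}
The proof is given in Appendix A.

For $\gamma=0$ and constant $\mu_j$, the first failure in the sample accounts in the limit for $6/\pi^2\approx61\%$ of $\|a\|^2$, and the first ten account for $94\%$. Adding clusters does not reduce these shares.

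Condition (S) cannot be dropped from (c). Take $n=2$, $\gamma=0$ and constant $\mu_j$. Let the two units be cured together, or else let $V_1$ and $V_2$ lie in the same interval $(1/(l+1),1/l]$ and be independent given $l$. For fixed $x$, the probability that two clusters share an interval below $x/K$ is $O(1/K)$. The earliest ranks therefore come in the pairs $(1,2),(3,4),\ldots$, and (a) gives $\hat\rho\pto12\log2/\pi^2$.

The next theorem covers the remaining residuals.

\begin{theorem}\label{thm:2}
Assume (C1)--(C3). Let $\hat\phi$ and $\hat\rho$ be evaluated at any consistent estimator of $\bb^*$.
\begin{enumerate}[(a)]
\item If $\gamma=1/2$, then $\hat\phi/\log K\pto1$ and
\[
\hat\rho=\frac1{\log K}\int_{1/K}^1g(v)\,\frac{dv}v+o_p(1).
\]
Thus $\hat\rho\pto g(0+)$ if this limit exists. Early independence is equivalent to $g(0+)=0$.
\item Let $1/2<\gamma\le1$, and let $e_j^*$ be the residual \eqref{res} computed with $\bb^*$ and $F$. Then
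\[
\hat\phi\pto\phi^*=\frac1n\sum_jE(e_j^{*2})<\infty,\qquad
\hat\rho\pto\frac1{|\cP|\phi^*}\sum_{\{j,k\}\in\cP}E(e_j^*e_k^*).
\]
\end{enumerate}
\end{theorem}
The proof is given in Appendix B.

The limit $g(0+)$ is a tail coefficient of the same kind as the extremal dependence measure of \citet{LR}. Hence the Poisson Pearson residual also measures only the dependence at time zero.

\subsection{The limit of \protect\boldmath$\hat\beta_G$}

Write $\bm w_j=\bm w_j(\bb^*,\rho)$, and let
\[
M_j(t)=N_j(t)-\int_0^t\mu_jY_j\,dF,\quad R=\sum_jE(\mu_jY_j),\quad
\bar{\bm w}=\frac1R\sum_jE(\bm w_j\mu_jY_j),\quad \omega=\int\frac{dF}R.
\]
Estimating $F$ by \eqref{Fhat} changes the weight $\bm w_j$ into
\[
\tilde{\bm w}_j(t)=\bm w_j-\bar{\bm w}(t)+\frac1{\omega R(t)}\int\bar{\bm w}\,dF.
\]
This correction does not appear in \citet{X}, whose condition A5 assumes that the effect of $\hat F$ is negligible. Define
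\[
\bm\psi(\rho)=\sum_j\int\tilde{\bm w}_j\,dM_j,\qquad
\bm A(\rho)=\sum_jE\int\tilde{\bm w}_j\bm X_j^T\mu_jY_j\,dF,
\]
and $\Sigma(\rho)=\bm A(\rho)^{-1}E\{\bm\psi(\rho)\bm\psi(\rho)^T\}\bm A(\rho)^{-T}$. We show in Appendix C that $\bm A(0)$ is positive definite. As $\bm A$ is a polynomial, it is singular for at most finitely many $\rho$. The usual condition of a nonsingular Jacobian takes the form
\begin{itemize}
\item[(J)] $\bm A\{\hat\rho(\bb^*)\}^{-1}=O_p(1)$.
\end{itemize}
Let $\hat\Sigma$ be obtained from $\Sigma(\rho)$ by using $\bG$, $\hat F_{\bG}$, $\hat\rho$ and sample averages in place of $\bb^*$, $F$, $\rho$ and expectations.

\begin{theorem}\label{thm:3}
Assume (C1)--(C3). A consistent solution $\bI$ exists, and $\sqrt K(\bI-\bb^*)\dto N\{0,\Sigma(0)\}$. Under (J), a consistent solution $\bG$ exists. For any consistent solutions, with $\hat\rho=\hat\rho(\bG)$, and any $\bm h\in\mathbb R^{p+1}$, the following hold.
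\begin{enumerate}[(a)]
\item If $\gamma\le1/2$ and early independence holds, then (J) holds and
\[
\sqrt K(\bG-\bI)=O_p(|\hat\rho|)=o_p(1).
\]
\item Let $\gamma<1/2$. Then (R$^+$) implies (J). Under (R) and (J),
\[
\sqrt K(\bG-\bb^*)\dto\Sigma(\rho_\infty)^{1/2}\bm Z,
\]
where $\bm Z$ is standard normal and independent of $\rho_\infty$. If moreover early independence fails, the limit of $\sqrt K\bm h^T(\bG-\bb^*)$ is normal if and only if $\bm h^T\Sigma(\rho)\bm h$ does not depend on $\rho$.
\item Let $\gamma<1/2$ and assume (S). If $\sqrt K\bm h^T(\bG-\bb^*)\dto N(0,\sigma^2)$, then $\sigma^2\ge\bm h^T\Sigma(0)\bm h$.
\item For any $\gamma\in[0,1]$, if (J) holds and $\{\bm h^T\Sigma(\hat\rho)\bm h\}^{-1}=O_p(1)$, then
\[
\sqrt K\,\bm h^T(\bG-\bb^*)/(\bm h^T\hat\Sigma\bm h)^{1/2}\dto N(0,1).
\]
\end{enumerate}
\end{theorem}
The proof is given in Appendix C.

Part (c) needs neither regular variation nor (J). Part (d) shows that Wald intervals based on $\hat\Sigma$ can be used even when the limit in (b) is not normal.

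\section{Gaussian and frailty models}\label{sec:3}

\subsection{Rates and limits}

We consider two ways of generating data with margins \eqref{model}. The first is the \emph{Gaussian design} of \citet{X}. A normal vector $(Z_j)$ with standard margins has exchangeable or AR(1) correlation with parameter $\zeta\in(0,1)$. It is independent of the covariates and the cure statuses, and the cure statuses are nonnegatively correlated given $\bm X$. For an uncured unit, $V_j$ solves
\begin{equation}\label{gauss}
\Phi(Z_j)=\frac{1-e^{-\mu_jV_j}}{1-e^{-\mu_j}}.
\end{equation}

The second is a \emph{shared frailty model}. A variable $\xi>0$ is independent of $\bm X$, and $\varphi$ is the inverse of $x\mapsto-\log Ee^{-x\xi}$. Given $(\xi,\bm X)$, the failure times are independent with survival functions $\exp[-\xi\varphi\{\mu_jF(t)\}]$. A constant $\xi$ gives independence and a gamma $\xi$ gives the Clayton copula. The positive stable frailty of \citet{Ho} has $Ee^{-x\xi}=\exp(-x^\alpha)$ with $0<\alpha<1$.

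\begin{theorem}\label{thm:4}
Assume (C1)--(C3), and use either working structure.
\begin{enumerate}[(a)]
\item In the Gaussian design, early independence holds. For $\gamma=0$, $\hat\rho=K^{\zeta-1+o_p(1)}$.
\item In a shared frailty model with $E\xi<\infty$, early independence holds. If $E\xi^2<\infty$ and $\gamma=0$, then
\[
\frac{K\hat\rho}{(\log K)^2}\dto\frac{E\xi^2}{(E\xi)^2}\cdot
\frac{n\sum_{\{j,k\}\in\cP}E\{(\mu_j\mu_k)^{1/2}\}}{2|\cP|\,m^2\sum_{r\ge1}r^{-2}/\mu_r^\sharp},
\]
where $\mu_1^\sharp,\mu_2^\sharp,\ldots$ are independent with law $m^{-1}\sum_jxP(\mu_j\in dx)$.
\item For the positive stable frailty, (R$^+$) holds, early independence fails, and
\[
g(0+)=\frac{\Gamma(1-\alpha/2)^2}{\Gamma(1-\alpha)}.
\]
\end{enumerate}
\end{theorem}
The proof is given in Appendix D.

By (a) and Theorem~\ref{thm:3}(a), the asymptotic relative efficiency of the GEE of \citet{X} in their simulation design is exactly one. This does not conflict with the gains that they observed, because the collapse is slow. For $\zeta=0.8$ the rate is $K^{-0.2}$, so halving $\hat\rho$ takes about 32 times as many clusters, apart from subpolynomial factors.

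For independent units with constant $\mu_j$, part (b) gives $\hat\rho\sim3(\log K)^2/(\pi^2N)$, which is positive. At $K=284$ and $n=9$ this is $0.004$. The formula is only a first approximation, but it agrees in sign and order with the means between $0.003$ and $0.010$ that \citet[Table 6]{X} report for uncorrelated data.

\subsection{Relative efficiency}

The cost of these limits can be computed exactly when a treatment with no effect is assigned at random within clusters.

\begin{theorem}\label{thm:5}
Assume (C1)--(C3), and use the exchangeable structure. Let $\bm X_j=(1,x_j)^T$, where the $x_j$ are independent and identically distributed with mean zero and are independent of the failure and censoring times. Suppose that the pairs $(\tilde T_j,C_j)$ are exchangeable, and let $\varrho=\operatorname{corr}\{M_1(\tau),M_2(\tau)\}$. Then the entry $\sigma^2(\rho)$ of $\Sigma(\rho)$ that belongs to the slope satisfies
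\begin{equation}\label{re}
\frac{\sigma^2(\rho)}{\sigma^2(0)}=\frac{(1-\varrho)\{1+(n-1)\varrho\}}{1+(n-2)\varrho}
+\frac{(n-1)(\rho-\varrho)^2}{\{1+(n-2)\varrho\}\{1+(n-2)\rho\}^2}.
\end{equation}
For $\gamma=1$ we have $\hat\rho\pto\varrho$, and the slope estimator is asymptotically normal with the minimal variance $\sigma^2(\varrho)$.
\end{theorem}
The proof is given in Appendix E.

For $n=9$, the minimum of \eqref{re} is $0.56$ when $\varrho=0.5$ and $0.22$ when $\varrho=0.8$. Under a gamma frailty, every $\gamma\le1/2$ gives the ratio 1 instead. Suppose that there is no censoring before $\tau$, and let the gamma shape parameter tend to zero. The Clayton copula then tends to the upper Fr\'echet bound, so $\varrho\to1$ and the minimum tends to zero. The loss caused by the choice of residual is therefore unbounded.

The function \eqref{re} is not constant in $\rho$. Under a positive stable frailty, Theorems~\ref{thm:3}(b) and~\ref{thm:4}(c) thus show that the slope estimator with $\gamma=0$ is not asymptotically normal.

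\section{Conclusions and discussions}\label{sec:4}

We have shown, under (C1)--(C3), that the working correlation in the GEE for the marginal PTC model is decided by the earliest failures in the sample. The estimated dispersion grows like $K$, so the consistency assumed for it in condition A6 of \citet{X} does not hold. Under early independence the regression estimator is still asymptotically normal, because it is equivalent to the working independence estimator. Under a positive stable frailty it need not be.

A small $\hat\rho$ should therefore not be read as evidence of weak dependence. For the periodontal data, \citet{X} obtained the values $0.013$ and $0.034$, with GEE coefficients almost equal to those under independence. Theorems~\ref{thm:3}(a) and~\ref{thm:4}(b) predict this pattern in large samples under a gamma frailty of any strength. We have not reanalysed these data, and all our results are asymptotic. A simple remedy is to use $\gamma=1$ together with $\hat\Sigma$, which is close in spirit to the weights of \citet{CP}. We have proved that this choice minimizes the variance over $\rho$ only in the design of Theorem~\ref{thm:5}.

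The quadratic inference function estimator of \citet{X} does not use $\hat\rho$ and is not covered by our results. We expect similar behaviour in marginal Cox and mixture cure models when the residual is divided by a cumulative baseline hazard. Those models, and clusters of varying or growing size, need separate proofs.

\section*{Appendix A. Proof of Theorem 1}

In the appendices, $c$ and $c'$ are positive constants that may change from line to line, and ``w.h.p.'' means with probability tending to one. Let $\tilde\bb\pto\bb^*$, and omit it as a subscript. Put $s=1-\gamma$ and write $e=u-b$, where
\[
u_{ij}=\delta_{ij}\hat F(T_{ij})^{-s}\mu_{ij}(\tilde\bb)^{-1/2},\qquad
b_{ij}=\hat F(T_{ij})^{\gamma}\mu_{ij}(\tilde\bb)^{1/2}.
\]
By (C1), $\mu_{ij}(\tilde\bb)/\mu_{ij}\pto1$ uniformly, and the $b_{ij}$ are uniformly bounded w.h.p. We often use
\begin{equation}\label{lip}
|q(x)-q(y)|\le2\|x-y\|(\|x\|+\|y\|).
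\end{equation}

\begin{lemma}\label{lem:1}
Let $\epsilon_K\to0$ and $K\epsilon_K'\to\infty$. In (ii) and (iii), the index $(i,j)$ ranges over the observed failures.
\begin{enumerate}[(i)]
\item $\hat\lambda\pto0$ and $\sup_t|\hat F(t)-F(t)|\pto0$.
\item W.h.p.\ $c\le K\hat F(T_{ij})/r_{ij}\le c'$ for all $(i,j)$. Also $Km\hat F(T_{ij})/r_{ij}\pto1$ uniformly over $V_{ij}\le\epsilon_K$.
\item The maxima of $r_{ij}/(KV_{ij})$ and of $KV_{ij}/r_{ij}$ are $O_p(1)$. Also $r_{ij}/(KmV_{ij})\pto1$ uniformly over $\epsilon_K'\le V_{ij}\le\epsilon_K$.
\item For fixed $x$, w.h.p.\ no unit with $V_{ij}\le x/K$ is censored.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Glivenko--Cantelli theorem and (C1), $\hat R\pto R$ and $\hat H\pto\int_0^{\cdot}R\,dF$ uniformly on $[0,\tau]$. By (C3), $R(\tau)>0$ and $R(0+)=m$. For $0<\epsilon<R(\tau)$, the integrals $\int d\hat H/(\hat R\pm\epsilon)$ converge to $\int R\,dF/(R\pm\epsilon)$, and these limits lie on opposite sides of 1. By monotonicity, $|\hat\lambda|<\epsilon$ w.h.p., and (i) follows. The jump of $\hat F$ at a failure time $t$ is $1/[K\{\hat R(t)-\hat\lambda\}]$. Since $F(t)\le\epsilon_K$ forces $t\to0$, this gives (ii).

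The function $H_j(t)=EN_j(t)=\int_0^tE(\mu_jY_j)\,dF$ is continuous and lies between $cF(t)$ and $c'F(t)$. It is equivalent to $F(t)E\mu_j$ as $t\downarrow0$. Its empirical version $\hat H_j$ can be represented as $\mathbb U_K\circ H_j$, where $\mathbb U_K$ is the empirical distribution function of $K$ uniform variables. We have
\[
\sup_{x>0}\frac{\mathbb U_K(x)}x=O_p(1),\qquad
\sup_{x\le1:\,\mathbb U_K(x)>0}\frac x{\mathbb U_K(x)}=O_p(1),\qquad
\sup_{c\epsilon_K'\le x\le1}\Big|\frac{\mathbb U_K(x)}x-1\Big|\pto0
\]
\citep[Chapter 10]{SW}. As $r_{ij}=K\sum_k\hat H_k(T_{ij})$, we obtain (iii).

A censored unit with $V_j\le x/K$ has $F(C_j)\le x/K$. By conditional independence, the expected number of such units is at most $cx\sum_jP\{F(C_j)\le x/K\}$, which tends to zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 1}]
(a) Here $s>1/2$, so $K^{-s}\|b\|\pto0$. By Lemma~\ref{lem:1}(iii), the first $\ell$ observed failures have $V_{ij}=O_p(1/K)$ for each fixed $\ell$. By Lemma~\ref{lem:1}(ii), $(Km)^{-s}u_{ij}-a_{ij}\pto0$ for these failures, and w.h.p.\ both terms are at most $cr_{ij}^{-s}$ for all failures. Since $\sum_rr^{-2s}<\infty$,
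\begin{equation}\label{approx}
\|(Km)^{-s}e-a\|\pto0.
\end{equation}
Whenever a failure is observed, $c\le\|a\|\le c'$. With \eqref{lip} this proves (a).

Write $\rho_K=q(a)/\|a\|^2$. Let $\rho_{K,\ell}$ be the same ratio after the entries of rank greater than $\ell$ have been set to zero. Let $\mathcal L_\ell$ be the event that two of the first $\ell$ observed failures belong to one cluster and form a pair in $\cP$. By \eqref{lip}, and because the entries of $a$ are nonnegative,
\begin{equation}\label{sand}
|\rho_K-\rho_{K,\ell}|\le c'\ell^{1/2-s},\qquad
\rho_{K,\ell}=0\ \text{off }\mathcal L_\ell,\qquad
\rho_K\ge c\ell^{-2s}\ \text{on }\mathcal L_\ell,
\end{equation}
with constants that do not depend on $K$ or $\ell$.

(b) By \eqref{sand}, $\hat\rho\pto0$ if and only if $P(\mathcal L_\ell)\to0$ for every $\ell$. For any $x$,
\[
P(\mathcal L_\ell)\le P(\text{fewer than $\ell$ observed failures have }V_{ij}\le x/K)+|\cP|\,x\,\chi(x/K).
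\]
Under early independence, letting $K\to\infty$ and then $x\to\infty$ gives $P(\mathcal L_\ell)\to0$.

Conversely, suppose that $\chi(v)\ge\eta>0$ along a sequence $v\downarrow0$, and take $K=\lfloor1/v\rfloor$. With probability at least $1-(1-\eta v)^K$, some cluster has a pair in $\cP$ with both $V$ values at most $v$. The expected number of units with $V_{ij}\le v$ is at most $m$. Markov's inequality and Lemma~\ref{lem:1}(iv) give $\liminf P(\mathcal L_\ell)\ge1-e^{-\eta}-m/\ell$ along this sequence. This is positive for large $\ell$.

(c) By (S), there are $\eta>0$ and a sequence $v\downarrow0$ along which exactly one $V_j$ is at most $v$ with probability at least $\eta v$. Take $K=\lfloor1/v\rfloor$. Consider the event that $\ell$ clusters have exactly one unit with $V_{ij}\le v$ and the other clusters have none. Its probability is at least
\[
\binom K\ell(\eta v)^\ell(1-mv)^{K-\ell}\to\frac{\eta^\ell e^{-m}}{\ell!}.
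\]
On this event $\mathcal L_\ell$ fails unless one of these units is censored. By Lemma~\ref{lem:1}(iv) and \eqref{sand}, along this one sequence of values of $K$,
\begin{equation}\label{zero}
\liminf P(|\hat\rho|\le\epsilon)>0\qquad\text{for every }\epsilon>0.
\end{equation}
This excludes a nonzero constant limit.

(d) The limit measure satisfies $\nu\{v_j\le x\}=xE\mu_j$, and it is homogeneous of degree one in $\bm v$. Hence the finite coordinates of $\Pi$ are almost surely distinct, infinite in number, and finite in number below any level. Vague convergence of $K$ times the law of one observation implies weak convergence of the point process of $K$ independent observations to the Poisson process with the limiting intensity \citep[Proposition 3.21]{Re}. The ratio computed from the $\ell$ smallest coordinates is continuous at configurations with the properties just listed. By Lemma~\ref{lem:1}(iv), $\rho_{K,\ell}$ converges in law to this ratio for $\Pi$. The first bound in \eqref{sand} also holds for $\Pi$, so letting $\ell\to\infty$ gives $\hat\rho\dto\rho_\infty$.

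Under (R), $\chi(v)\to|\cP|^{-1}\sum_{\cP}\nu\{v_j\vee v_k\le1\}$. If this limit is positive, homogeneity gives $\nu\{v_j\vee v_k<\infty\}=\infty$ for some pair in $\cP$, and so $\rho_\infty>0$ almost surely. Since $\nu$ has no ties, for some rational $x$ it gives positive mass to the open set on which one coordinate is below $x$ and the others are above $x$. Thus (S) holds, and \eqref{zero} gives the last assertion.

(e) We use the following theorem of \citet{Le}. If $\sum_l\Delta_l$ is an almost surely convergent series of independent discrete variables and $\prod_l\max_xP(\Delta_l=x)=0$, then its sum has no atoms.

By (R$^+$) and homogeneity, $\nu$ dominates the measure $\nu_l=c2^{-ln}d\bm v\,dP_{\bm\mu}$ on $[2^l,2^{l+1})^n\times\cM$, for $l=0,1,\ldots$. These sets are disjoint, and each $\nu_l$ has mass $c$. Represent $\Pi$ as a superposition of independent Poisson processes with intensities $\nu_0,\nu_1,\ldots$ and $\nu-\sum_l\nu_l$. Almost surely, infinitely many of the processes with intensities $\nu_l$ have exactly two points.

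Fix $\{j,k\}\in\cP$. For each of these two-point processes, toss two fair coins. Exchange the $v_j$ coordinates of the two points if the first coin shows heads, and their $v_k$ coordinates if the second does. This preserves the law of $\Pi$. It also preserves the set of all coordinate values, and hence the rank attached to each value.

Fix $\rho_0$ and condition on all the processes before the exchanges. Then $q(a^\Pi)-\rho_0\|a^\Pi\|^2$ is a constant plus an absolutely convergent series $\sum_l\Delta_l$, where $\Delta_l$ is the contribution of the two points in the $l$th set and depends only on their two coins. Let $x,x'$ be the ranks of their $v_j$ coordinates raised to the power $-s$, and define $y,y'$ likewise for $v_k$. Only the products for the pair $\{j,k\}$ involve both coins. The mixed second difference of $\Delta_l$ in the two coins is therefore
\[
\frac n{|\cP|}\{(\mu_j\mu_k)^{-1/2}+(\mu_j'\mu_k')^{-1/2}\}(x-x')(y-y')\ne0.
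\]
So $\Delta_l$ is not constant, and its largest atom has mass at most $3/4$. L\'evy's theorem gives $P(\rho_\infty=\rho_0)=0$.
\end{proof}

\section*{Appendix B. Proof of Theorem 2}

Put $L=\log K$. Call a unit \emph{intermediate} if $L/K\le V_{ij}\le1/L$. By Lemma~\ref{lem:1}, for every $\gamma$,
\begin{gather}
\max_{\delta_{ij}=1}\{u_{ij}V_{ij}^s+(u_{ij}V_{ij}^s)^{-1}\}=O_p(1),\label{crude}\\
u_{ij}\mu_{ij}^{1/2}V_{ij}^s\pto1\quad\text{uniformly over the intermediate observed failures.}\label{fine}
\end{gather}

\begin{proof}[\textbf{Proof of Theorem 2}]
(a) Let $z_{ij}=\{\mu_{ij}(V_{ij}\vee K^{-1})\}^{-1/2}$, which is zero for a cured unit. The density of $V_j$ gives $Ez_j^2=L+O(1)$ and $Ez_j^4=O(K)$. The variables $z_jz_k$ and $(G_{jk}\vee K^{-1})^{-1}$ are both at most $cK$. They are equal unless $V_j\wedge V_k\le c'/K$, which has probability $O(1/K)$. Hence
\[
E(z_jz_k)=\int_{1/K}^1P(G_{jk}\le v)\,\frac{dv}{v^2}+O(1).
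\]
The variances of $\|z\|^2$ and $q(z)$ are $O(K^2)$, so
\[
\frac{\|z\|^2}{NL}\pto1,\qquad \frac{q(z)}{NL}=\frac1L\int_{1/K}^1g(v)\,\frac{dv}v+o_p(1).
\]
By \eqref{lip} and $\|b\|^2=O_p(K)$, it remains to prove that $\|u-z\|^2=o_p(KL)$.

The intermediate observed failures contribute $o_p(\|z\|^2)$, by \eqref{fine}. The expected contribution of the intermediate censored units is at most $cKL\sum_jP\{F(C_j)\le1/L\}=o(KL)$. Over the other units, the sum of the $z_{ij}^2$ has expectation $O(K\log L)$. The observed failures with $V_{ij}<L/K$ have ranks $O_p(L)$, and w.h.p.\ those with $V_{ij}>1/L$ have ranks between $cK/L$ and $N$. Since $u_{ij}^2\le c'K/r_{ij}$ w.h.p., the sum of their $u_{ij}^2$ is $O_p(K\log L)$. This proves the bound.

Finally, for every $\epsilon>0$,
\[
\{V_j\vee V_k\le cv\}\subset\{G_{jk}\le v\}\subset\{V_j\wedge V_k\le\epsilon v\}\cup\{V_j\vee V_k\le c'v/\epsilon\},
\]
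and $P(V_j\wedge V_k\le\epsilon v)\le m\epsilon v$. So $g(v)\to0$ if and only if $\chi(v)\to0$.

(b) Now $2s<1$, so $E(V_j^{-2s};V_j\le\epsilon)\le c\epsilon^{1-2s}$ and $e_j^*$ is square integrable. By Lemma~\ref{lem:1}(i), $e_{ij}-e_{ij}^*\pto0$ uniformly over the censored units and the units with $V_{ij}>\epsilon$. By \eqref{crude}, the remaining units contribute to $\|e-e^*\|^2$ at most $O_p(1)\sum V_{ij}^{-2s}I(V_{ij}\le\epsilon)$, where the first factor does not depend on $\epsilon$. Thus $\|e-e^*\|^2=o_p(K)$. The result follows from \eqref{lip} and the law of large numbers.
\end{proof}

\section*{Appendix C. Proof of Theorem 3}

The first lemma follows the usual treatment of marginal hazard models \citep{SL}, with an extra term for the multiplier in \eqref{Fhat}. Put $\bm Z_K(\rho)=K^{-1/2}\sum_i\bm\psi_i(\rho)$. The coefficients of the polynomial $\bm\psi_i(\rho)$ are bounded and have mean zero. Hence $\bm Z_K$ converges in law to a polynomial $\bm Z_\infty$ with Gaussian coefficients.

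\begin{lemma}\label{lem:2}
The matrix $\bm A(0)$ is positive definite. For any $\tilde\bb\pto\bb^*$, uniformly for $\rho$ in bounded sets,
\[
\sqrt K\,U(\bb^*,\rho)=\bm Z_K(\rho)+o_p(1),\qquad \frac{\partial U}{\partial\bb^T}(\tilde\bb,\rho)\pto-\bm A(\rho).
\]
\end{lemma}

\begin{proof}
All terms are polynomials in $\rho$ of degree at most two, so we may fix $\rho$. Let $\hat{\bm S}_{\bb}=K^{-1}\sum_{i,j}\bm w_{ij}(\bb,\rho)\mu_{ij}(\bb)Y_{ij}$ and $\hat M=K^{-1}\sum_{i,j}M_{ij}$. At $\bb^*$ we have $d\hat F-dF=(d\hat M+\hat\lambda\,dF)/(\hat R-\hat\lambda)$. As $\hat F$ and $F$ both have mass one,
\begin{equation}\label{exact}
\hat\lambda\int\frac{dF}{\hat R-\hat\lambda}=-\int\frac{d\hat M}{\hat R-\hat\lambda},\qquad
U=\frac1K\sum_{i,j}\bm w_{ij}M_{ij}(\tau)-\int\frac{\hat{\bm S}\,(d\hat M+\hat\lambda\,dF)}{\hat R-\hat\lambda}.
\end{equation}
The process $\sum_jM_j$ is a difference of two bounded monotone processes, and it is continuous in mean square. So $\sqrt K\hat M$ converges weakly in the uniform norm to a continuous Gaussian process \citep[Example 2.11.16]{VW}. It follows that $\sqrt K\int f_K\,d\hat M\pto0$ for left-continuous $f_K$ with $\sup|f_K|\pto0$ and total variation $O_p(1)$. To see this, approximate $\sqrt K\hat M$ uniformly by a step function on a fixed finite grid, and integrate the remainder by parts. We may therefore replace the integrands in \eqref{exact} by their limits. This gives
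\[
\hat\lambda=-\frac1\omega\int\frac{d\hat M}R+o_p(K^{-1/2}),\qquad
U=\frac1K\sum_{i,j}\int(\bm w_{ij}-\bar{\bm w})\,dM_{ij}-\hat\lambda\int\bar{\bm w}\,dF+o_p(K^{-1/2}),
\]
which is the first expansion.

Let $\bar{\bm X}=R^{-1}\sum_jE(\bm X_j\mu_jY_j)$. Implicit differentiation of $\int d\hat H/(\hat R_{\bb}-\hat\lambda_{\bb})=1$ and Lemma~\ref{lem:1}(i) give $\partial\hat\lambda/\partial\bb\pto\omega^{-1}\int\bar{\bm X}\,dF$ at $\tilde\bb$. Now differentiate
\[
U(\bb,\rho)=\frac1K\sum_{i,j}\bm w_{ij}(\bb,\rho)\delta_{ij}-\int\frac{\hat{\bm S}_{\bb}\,d\hat H}{\hat R_{\bb}-\hat\lambda_{\bb}}.
\]
The terms containing derivatives of $\bm w_{ij}$ cancel in the limit, because $E\{M_j(\tau)\mid\bm X\}=0$. The other terms converge to
\[
-\sum_jE\int\bm w_j\bm X_j^T\mu_jY_j\,dF+\int\bar{\bm w}\bar{\bm X}^TR\,dF-\frac1\omega\int\bar{\bm w}\,dF\int\bar{\bm X}^TdF=-\bm A(\rho).
\]

At $\rho=0$ we have $\bm w_j=\bm X_j$, so $\bm A(0)$ is symmetric and
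\[
\bm h^T\bm A(0)\bm h=\sum_jE\int\{\bm h^T(\bm X_j-\bar{\bm X})\}^2\mu_jY_j\,dF+\frac1\omega\Big(\int\bm h^T\bar{\bm X}\,dF\Big)^2.
\]
By (C3), $E\{Y_j(t)\mid\bm X\}\ge c$ on $[0,\tau]$. If the first term vanishes, all $\bm h^T\bm X_j$ are therefore almost surely equal to one constant. If the second also vanishes, that constant is zero, and $\bm h=0$ by (C1).
\end{proof}

The next lemma is a version of the asymptotic independence of sums and extremes \citep{CT}.

\begin{lemma}\label{lem:3}
If $\hat\rho\dto\rho'$ along a subsequence, then $(\hat\rho,\bm Z_K)\dto(\rho',\bm Z_\infty)$ along it, with $\rho'$ and $\bm Z_\infty$ independent.
\end{lemma}

\begin{proof}
For $\gamma\ge1/2$, Theorem~\ref{thm:2} shows that $\rho'$ is constant. Let $\gamma<1/2$. Fix $x$, and call a cluster early if $\min_jV_{ij}\le x/K$. Let $\rho_K^{(x)}$ be the ratio $q(a)/\|a\|^2$ computed from the observed failures with $V_{ij}\le x/K$, or zero if there are none. It depends only on the early clusters.

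Replace each early cluster by an independent draw from the law of a cluster conditioned not to be early. The new sample is independent of the indices and data of the early clusters. Only $O_p(1)$ clusters have changed, so the coefficients of $\bm Z_K$ change by $O_p(K^{-1/2})$. Thus $\rho_K^{(x)}$ and $\bm Z_K$ are asymptotically independent. By Theorem~\ref{thm:1}(a), \eqref{sand} and Lemma~\ref{lem:1}(iii),
\[
\lim_{x\to\infty}\limsup_{K\to\infty}P(|\hat\rho-\rho_K^{(x)}|>\epsilon)=0
\]
for every $\epsilon>0$, and the lemma follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem 3}]
The approximations to $\hat\rho(\tilde\bb)$ in Theorems~\ref{thm:1}(a) and~\ref{thm:2} do not involve $\tilde\bb$. Hence $\hat\rho(\tilde\bb)-\hat\rho(\bb^*)\pto0$ for every consistent $\tilde\bb$. This convergence and that in Lemma~\ref{lem:2} are uniform over the ball $\|\bb-\bb^*\|\le K^{-1/4}$, as one sees by taking $\tilde\bb$ to maximize the error. Also $|\hat\rho|\le2d_K$. Under (J), uniformly on this ball,
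\[
\bb+\bm A\{\hat\rho(\bb^*)\}^{-1}U\{\bb,\hat\rho(\bb)\}=\bb^*+o_p(K^{-1/4}).
\]
W.h.p.\ the left side is a continuous map of the ball into itself, and Brouwer's theorem gives a consistent solution. For any consistent solution, Lemma~\ref{lem:2} gives
\begin{equation}\label{lin}
\{\bm A(\hat\rho)+o_p(1)\}\sqrt K(\bG-\bb^*)=\bm Z_K(\hat\rho)+o_p(1),
\end{equation}
whether or not (J) holds. The same arguments with 0 in place of $\hat\rho$ prove the statements about $\bI$.

(a) Theorems~\ref{thm:1}(b) and~\ref{thm:2}(a) give $\hat\rho\pto0$, so (J) holds. By Lemma~\ref{lem:2}, the coefficients of the polynomial $U(\bI,\cdot)$ are $O_p(K^{-1/2})$, and w.h.p.\ its constant term is zero. Therefore
\[
\{\bm A(0)+o_p(1)\}(\bG-\bI)=U(\bI,\hat\rho)-U(\bG,\hat\rho)=O_p(|\hat\rho|K^{-1/2}).
\]

(b) Under (R), condition (J) is equivalent to $P\{\det\bm A(\rho_\infty)=0\}=0$. Since $\det\bm A$ has finitely many zeros, Theorem~\ref{thm:1}(e) shows that (R$^+$) implies (J). The limit law follows from \eqref{lin} and Lemma~\ref{lem:3}.

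The limit of the contrast has characteristic function $E\exp\{-t^2\bm h^T\Sigma(\rho_\infty)\bm h/2\}$. By uniqueness of Laplace transforms, it is normal if and only if $\bm h^T\Sigma(\rho_\infty)\bm h$ is almost surely constant. If early independence fails, Theorem~\ref{thm:1}(d) shows that $\rho_\infty$ is not concentrated on a finite set. A rational function that takes one value infinitely often is constant, which proves the claim.

(c) From the sequence in \eqref{zero}, extract a subsequence along which $\hat\rho\dto\rho'$. Then $P(|\rho'|<\epsilon)>0$ for all $\epsilon>0$. Suppose that $\sigma^2<\sigma_1^2<\bm h^T\Sigma(0)\bm h$. Choose $\epsilon$ so that $\bm A(\rho)$ is nonsingular and $\bm h^T\Sigma(\rho)\bm h\ge\sigma_1^2$ for $|\rho|\le\epsilon$. On the event $\{|\hat\rho|<\epsilon\}$ we can invert \eqref{lin}. Lemma~\ref{lem:3} then gives, for a standard normal $Z$ and every $x>0$,
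\[
P(\sigma|Z|>x)\ge P(|\rho'|<\epsilon)\,P(\sigma_1|Z|>x).
\]
This is false for large $x$.

(d) The estimated weights $\tilde{\bm w}_{ij}(t)$ converge uniformly in $i$, $j$, $t$ and bounded $\rho$, and the true weights have uniformly bounded variation in $t$. By Lemma~\ref{lem:1}(i) and integration by parts, the estimates of $\bm\psi_i(\rho)$ and $\bm A(\rho)$ also converge uniformly. Under (J), therefore, $\hat\Sigma-\Sigma(\hat\rho)\pto0$. Every subsequence has a further subsequence along which $\hat\rho\dto\rho'$. By \eqref{lin} and Lemma~\ref{lem:3}, the limit of the studentized statistic along it is standard normal given $\rho'$, and hence standard normal.
\end{proof}

\section*{Appendix D. Proof of Theorem 4}

\begin{proof}[\textbf{Proof of Theorem 4}]
For $\gamma=0$, Lemma~\ref{lem:1}(ii) gives $\sum_{i,j}u_{ij}=O_p(KL)$, where $L=\log K$. Together with \eqref{approx} this yields
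\begin{equation}\label{rate}
\hat\rho=\frac{q(u)+O_p(KL)}{K^2m^2\{\|a\|^2+o_p(1)\}}.
\end{equation}

(a) We first bound the lower tail of $G_{jk}$. The exponent is the familiar one for the Gaussian copula \citep{LT}. By \eqref{gauss}, $\Phi(Z_j)/V_j$ lies between two positive constants for an uncured unit. For each $\epsilon>0$ there is a constant $c_\epsilon$ with $-\log\Phi(z)\le(1+\epsilon)z^2/2+c_\epsilon$ for all $z$. So $G_{jk}\le v$ implies
\[
(1+\epsilon)(Z_j^2+Z_k^2)\ge4\log(1/v)-c_\epsilon'.
\]
All correlations lie in $[0,\zeta]$, so $Z_j^2+Z_k^2$ is at most $1+\zeta$ times a chi-squared variable with two degrees of freedom. Hence $P(G_{jk}\le v)\le v^{2/(1+\zeta)+o(1)}$. In particular $g(v)\to0$, and early independence holds.

The pair $\{1,2\}$ belongs to $\cP$ and has correlation $\zeta$. Define $z$ by $\Phi(-z)=cv$ with a small $c$, so that $z^2\sim2\log(1/v)$. The independent events $Z_1+Z_2\le-2z-1$ and $|Z_1-Z_2|\le1$ together have probability $v^{2/(1+\zeta)+o(1)}$, and they imply $Z_1\vee Z_2\le-z$. Given these events, both units are uncured and uncensored with probability bounded away from zero. Thus
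\[
P(G_{12}\le v,\ \delta_1=\delta_2=1)\ge v^{2/(1+\zeta)+o(1)}.
\]

Let $S_K$ be the sum of $\delta_j\delta_kG_{jk}^{-2}$ over all clusters and all pairs in $\cP$. For $0<t<1/(1+\zeta)$ the upper bound gives $EG_{jk}^{-2t}<\infty$, so $S_K^t=O_p(K)$ by subadditivity. The lower bound shows that, for every $\epsilon>0$, the largest term of $S_K$ exceeds $K^{1+\zeta-\epsilon}$ w.h.p. Thus $S_K=K^{1+\zeta+o_p(1)}$. By \eqref{crude} the same is true of $q(u)$, and \eqref{rate} gives the rate.

(b) If $E\xi<\infty$, then $\varphi$ is continuously differentiable on $[0,\infty)$ and $\varphi'(0)=1/E\xi$. For every pair,
\[
v^{-1}P(V_j\vee V_k\le v)\le v^{-1}E[\{\min(1,c\xi v)\}^2]\to0
\]
by dominated convergence. So early independence holds. Moreover (R) holds, and $\nu$ is the sum over $j$ of the measures $\mu_j\,dv_j\,dP_{\bm\mu}$ on the sets where only $v_j$ is finite. The ordered finite coordinates of $\Pi$ then carry independent marks $\mu_r^\sharp$. As in the proof of Theorem~\ref{thm:1}(d), $\|a\|^2\dto\sum_rr^{-2}/\mu_r^\sharp$ for $\gamma=0$.

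Let $\theta=E\xi^2/(E\xi)^2<\infty$. Given $\bm X$, the density of $(V_j,V_k)$ at $(v,v')\in(0,1)^2$ is
\[
\mu_j\mu_k\,\varphi'(\mu_jv)\,\varphi'(\mu_kv')\,E\big[\xi^2\exp\{-\xi\varphi(\mu_jv)-\xi\varphi(\mu_kv')\}\mid\bm X\big].
\]
It is bounded, and it tends to $\theta\mu_j\mu_k$ uniformly in $\bm X$ as $(v,v')\to0$. Define
\[
\mathcal T_1=\{V_jV_k\ge1/K,\ V_j\vee V_k\le1/L\},\qquad
\mathcal T_2=\{V_jV_k\ge1/(KL^2),\ V_j\vee V_k\le1\}.
\]
In the coordinates $(-\log V_j,-\log V_k)$ these are nested right triangles with legs $L-2\log L$ and $L+2\log L$. We have $P\{V_jV_k<1/(KL^2)\}=O\{1/(KL)\}$, so w.h.p.\ only pairs in $\mathcal T_2$ contribute to $q(u)$. Also $E\{(V_jV_k)^{-1};\mathcal T_2\setminus\mathcal T_1\}=O(L\log L)$. By \eqref{crude}, the pairs outside $\mathcal T_1$ contribute $o_p(KL^2)$.

On $\mathcal T_1$ both units are intermediate. By \eqref{fine}, up to a uniform factor $1+o_p(1)$ we may replace $u_ju_k$ there by
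\[
\delta_j\delta_k(\mu_j\mu_k)^{-1/2}(V_jV_k)^{-1}I(\mathcal T_1).
\]
Censoring on $\mathcal T_1$ requires $F(C_j)\wedge F(C_k)\le1/L$, which has probability $o(1)$. By (C3), the displayed variable therefore has mean $[\theta E\{(\mu_j\mu_k)^{1/2}\}+o(1)]L^2/2$. It is at most $cK$, so its variance is $O(KL^2)$. Chebyshev's inequality gives
\[
\frac{q(u)}{KL^2}\pto\frac{n\theta}{2|\cP|}\sum_{\{j,k\}\in\cP}E\{(\mu_j\mu_k)^{1/2}\},
\]
and \eqref{rate} completes the proof of (b).

(c) Here $\varphi(x)=x^{1/\alpha}$. Let $W_1,\ldots,W_n$ be independent unit exponential variables, independent of $(\xi,\bm X)$. We can take $V_j=\xi^{-\alpha}W_j^\alpha/\mu_j$ if this is at most 1, and $V_j=\infty$ otherwise. As $y\downarrow0$, $P(\xi^{-\alpha}\le y)\sim y/\Gamma(1-\alpha)$ \citep[Section XIII.6]{Fe}. This probability is therefore at most $cy$ for all $y$.

Condition on $(W_j)$ and $\bm\mu$, as in \citet{Br}, and apply dominated convergence with the integrable bound $c\sum_jW_j^{-\alpha}$. This proves the convergence in (R), where $\nu$ is the image of $\Gamma(1-\alpha)^{-1}dy\,dP_W\,dP_{\bm\mu}$ under $v_j=yW_j^\alpha/\mu_j$. Let $f$ be the density of $W_1^\alpha$, which is positive and continuous on $(0,\infty)$. Then $\nu$ has density
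\[
\frac1{\Gamma(1-\alpha)}\int_0^\infty\prod_j\frac{\mu_j}y\,f\Big(\frac{\mu_jv_j}y\Big)\,dy
\]
with respect to $d\bm v\,dP_{\bm\mu}$. So $\nu$ has no ties, and restricting $y$ to $[1,2]$ proves (R$^+$). The same conditioning gives
\[
\frac{P(G_{jk}\le v)}v\to\frac{E\{(W_jW_k)^{-\alpha/2}\}}{\Gamma(1-\alpha)}=\frac{\Gamma(1-\alpha/2)^2}{\Gamma(1-\alpha)}.
\]
The limit is positive, so early independence fails.
\end{proof}

\section*{Appendix E. Proof of Theorem 5}

\begin{proof}[\textbf{Proof of Theorem 5}]
The true slope is zero, so $\mu_j$ is constant. Put $t_\rho=1+(n-2)\rho$. The two components of $\bm w_j$ are $1-\rho$ and $t_\rho x_j-\rho\sum_{k\ne j}x_k$, and $\bar{\bm w}=(1-\rho,0)^T$. Let $d=E\delta_1=EM_1(\tau)^2$ and $\sigma_x^2=Ex_1^2$. Then
\[
\bm A(\rho)=\operatorname{diag}\{(1-\rho)/\omega,\ n\,d\,\sigma_x^2\,t_\rho\},
\]
and the slope component of $\bm\psi(\rho)$ is $\sum_jx_j\{t_\rho M_j(\tau)-\rho\sum_{k\ne j}M_k(\tau)\}$. With $y=\rho/t_\rho$,
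\[
n\,d\,\sigma_x^2\,\sigma^2(\rho)=1-2(n-1)\varrho\,y+(n-1)t_\varrho\,y^2.
\]
Exchangeability gives $\varrho\ge-1/(n-1)$, so $t_\varrho>0$. Completing the square and using $y-\varrho/t_\varrho=(\rho-\varrho)/(t_\rho t_\varrho)$ gives \eqref{re}.

For $\gamma=1$, Theorem~\ref{thm:2}(b) gives $\hat\rho\pto\varrho$. If $\varrho=1$, then $M_1(\tau)=M_2(\tau)$ almost surely. On the event $M_1(\tau)>0$, which has positive probability, this forces $\delta_1=\delta_2=1$ and $V_1=V_2$, contrary to (C2). So $\varrho<1$, the matrix $\bm A(\varrho)$ is nonsingular, and (J) holds. Asymptotic normality follows from \eqref{lin}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Breiman(1965)]{Br} L. Breiman. On some limit theorems similar to the arc-sin law. \emph{Theory of Probability and Its Applications}, 10:323--331, 1965.

\bibitem[Cai and Prentice(1995)]{CP} J. Cai and R. L. Prentice. Estimating equations for hazard ratio parameters based on correlated failure time data. \emph{Biometrika}, 82:151--164, 1995.

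\bibitem[Chow and Teugels(1979)]{CT} T. L. Chow and J. L. Teugels. The sum and the maximum of i.i.d.\ random variables. In \emph{Proceedings of the Second Prague Symposium on Asymptotic Statistics}, pages 81--92. North-Holland, 1979.

\bibitem[Crowder(1995)]{Cr} M. Crowder. On the use of a working correlation matrix in using generalised linear models for repeated measures. \emph{Biometrika}, 82:407--410, 1995.

\bibitem[Davis and Resnick(1985)]{DR85} R. A. Davis and S. I. Resnick. Limit theory for moving averages of random variables with regularly varying tail probabilities. \emph{Annals of Probability}, 13:179--195, 1985.

\bibitem[Davis and Resnick(1996)]{DR96} R. A. Davis and S. I. Resnick. Limit theory for bilinear processes with heavy-tailed noise. \emph{Annals of Applied Probability}, 6:1191--1210, 1996.

\bibitem[Feller(1971)]{Fe} W. Feller. \emph{An Introduction to Probability Theory and Its Applications}, volume II. Wiley, second edition, 1971.

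\bibitem[Gray and Li(2002)]{GL} R. J. Gray and Y. Li. Optimal weight functions for marginal proportional hazards analysis of clustered failure time data. \emph{Lifetime Data Analysis}, 8:5--19, 2002.

\bibitem[Hougaard(1986)]{Ho} P. Hougaard. A class of multivariate failure time distributions. \emph{Biometrika}, 73:671--678, 1986.

\bibitem[Larsson and Resnick(2012)]{LR} M. Larsson and S. I. Resnick. Extremal dependence measure and extremogram: the regularly varying case. \emph{Extremes}, 15:231--256, 2012.

\bibitem[Ledford and Tawn(1996)]{LT} A. W. Ledford and J. A. Tawn. Statistics for near independence in multivariate extreme values. \emph{Biometrika}, 83:169--187, 1996.

\bibitem[L\'evy(1931)]{Le} P. L\'evy. Sur les s\'eries dont les termes sont des variables \'eventuelles ind\'ependantes. \emph{Studia Mathematica}, 3:119--155, 1931.

\bibitem[Liang and Zeger(1986)]{LZ} K.-Y. Liang and S. L. Zeger. Longitudinal data analysis using generalized linear models. \emph{Biometrika}, 73:13--22, 1986.

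\bibitem[Niu and Peng(2013)]{NP13} Y. Niu and Y. Peng. A semiparametric marginal mixture cure model for clustered survival data. \emph{Statistics in Medicine}, 32:2364--2373, 2013.

\bibitem[Niu and Peng(2014)]{NP14} Y. Niu and Y. Peng. Marginal regression analysis of clustered failure time data with a cure fraction. \emph{Journal of Multivariate Analysis}, 123:129--142, 2014.

\bibitem[Portier et~al.(2017)]{PEV} F. Portier, A. El Ghouch, and I. Van Keilegom. Efficiency and bootstrap in the promotion time cure model. \emph{Bernoulli}, 23:3437--3468, 2017.

\bibitem[Resnick(1987)]{Re} S. I. Resnick. \emph{Extreme Values, Regular Variation, and Point Processes}. Springer, 1987.

\bibitem[Segal and Neuhaus(1993)]{SN} M. R. Segal and J. M. Neuhaus. Robust inference for multivariate survival data. \emph{Statistics in Medicine}, 12:1019--1031, 1993.

\bibitem[Segal et~al.(1997)]{SNJ} M. R. Segal, J. M. Neuhaus, and I. R. James. Dependence estimation for marginal models of multivariate survival data. \emph{Lifetime Data Analysis}, 3:251--268, 1997.

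\bibitem[Shorack and Wellner(1986)]{SW} G. R. Shorack and J. A. Wellner. \emph{Empirical Processes with Applications to Statistics}. Wiley, 1986.

\bibitem[Spiekerman and Lin(1998)]{SL} C. F. Spiekerman and D. Y. Lin. Marginal regression models for multivariate failure time data. \emph{Journal of the American Statistical Association}, 93:1164--1175, 1998.

\bibitem[Touloumis(2026)]{To} A. Touloumis. Jeffreys-type penalized GEE for correlated binary data with an odds-ratio parameterization. arXiv:2606.16058, 2026.

\bibitem[van der Hofstad and Litvak(2014)]{HL} R. van der Hofstad and N. Litvak. Degree-degree dependencies in random graphs with heavy-tailed degrees. \emph{Internet Mathematics}, 10:287--334, 2014. arXiv:1202.3071.

\bibitem[van der Vaart and Wellner(1996)]{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem[Xiao et~al.(2025)]{X} F. Xiao, Y. Peng, D. Bandyopadhyay, and Y. Niu. Semiparametric marginal promotion time cure model for clustered survival data. arXiv:2505.09247, 2025.

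\end{thebibliography}

\end{document}
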